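\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{Randomized Iterative Methods with Oblique Projections:\\ the Exact Convergence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine when randomized Galerkin iterations, such as the randomized Gauss-Seidel and Schwarz methods, converge for a nonsymmetric matrix with positive definite symmetric part $H$ and skew part $N$. They converge for every distribution of subspaces that spans the whole space if and only if $\nu=\|H^{-1/2}NH^{-1/2}\|_2<1$. The convergence gap of the symmetric theory then survives, up to the factor $(1-\nu^2)/(1+\nu^2)$. We also find the exact range of relaxation parameters, which for single-vector schemes is $0<\tau<2/(1+\nu^2)$ for every $\nu$. Examples with arbitrarily small $\nu$ show that the cyclic method can diverge in every ordering, and that the expected energy of the error can grow by an arbitrary factor before it decays.
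\end{abstract}

\section{Introduction}

Relaxation is one of the oldest and cheapest ways to solve a linear system
\begin{equation}\label{eqn:system}
Ax=b .
\end{equation}
Building on the work of Gower and Richt\'arik \cite{GR}, Xiang and Zhang \cite{XZ} wrote sixteen randomized relaxation methods in the single form
\begin{equation}\label{eqn:scheme}
x^{k+1}=x^k+\Xi\,(b-Ax^k),
\end{equation}
where $\Xi=Z(Y^TAZ)^{\dag}Y^T$ and the pair $(Y,Z)$ is drawn independently in each step from a fixed distribution. If $x^*$ is the solution, the error $e^k=x^k-x^*$ satisfies
\begin{equation}\label{eqn:error}
e^{k+1}=T_k\cdots T_0\,e^0 ,
\end{equation}
where the $T_j$ are independent copies of the projector $T=I-\Xi A$.

This form allows oblique projectors, such as the coarse-grid corrections of multigrid (\textsc{mg}) and domain decomposition methods (\textsc{ddm}) for nonsymmetric problems. In all sixteen schemes, however, the $T_j$ are orthogonal in one fixed inner product, and the convergence proofs depend on this. We ask what remains true without orthogonality.

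The basic case is that of a square matrix $A\in\R^{n\times n}$ and $Y=Z$. The matrix $Z^TAZ$ is invertible for every $Z$ of full column rank exactly when $z^TAz\ne0$ for all $z\neq0$. Up to a sign, this means that
$$A=H+N,\qquad N=-N^T,$$
with $H$ symmetric positive definite (\textsc{spd}). We assume this unless stated otherwise. Two numbers enter the results:
\begin{equation}\label{eqn:numu}
\nu:=\|H^{-\frac12}NH^{-\frac12}\|_2,\qquad
\mu:=\lambda_{\min}(\E[P]),\quad P:=H^{\frac12}Z(Z^THZ)^{-1}Z^TH^{\frac12}.
\end{equation}
The first is also the maximum of $|\mathrm{Im}\,v^*Av|/\mathrm{Re}\,v^*Av$ over complex $v\ne0$. The second gives the usual convergence factor $1-\mu$ of the same scheme applied to $H$. We have $\mu>0$ exactly when no $y\ne0$ satisfies $Z^Ty=0$ almost surely, and we then call the distribution \emph{spanning}. This is necessary for convergence, since otherwise $y^Te^k$ never changes.

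Our main result is that \emph{the scheme converges for every spanning distribution if and only if $\nu<1$}, both in mean square and almost surely. In that case
\begin{equation}\label{eqn:intro}
\E\big[\|e^k\|_H^2\big]\leqslant 6\sqrt n\,(k+1)\Big(1-\frac{1-\nu^2}{1+\nu^2}\,\mu\Big)^{k}\|e^0\|_H^2 .
\end{equation}
The threshold does not depend on the dimension, the condition number, the block size or the number of subspaces. No diagonal dominance is needed. For arbitrary $\nu$, a relaxed scheme has the factor $1-\mu/(1+\nu^2)$, and this factor is attained.

The schemes are described in Section 2. In Section 3 we review the known results and prove convergence. The proof uses the fact that $T\otimes T$ is again a Galerkin projector, now for $A\otimes A$, together with the positivity of second moments. The examples of Section 4 show that the thresholds are exact, that the result is false for cyclic orders, and that the factor $\sqrt n\,(k+1)$ in \eqref{eqn:intro} cannot be replaced by a constant.

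\section{Iterative schemes}

Let $Z\in\R^{n\times l}$ be a random matrix of full column rank, where $l$ may also be random, and let $\tau>0$ be a relaxation parameter. We consider two types of corrections in \eqref{eqn:scheme}.

(1) Exact local solves. Here
\begin{equation}\label{eqn:E}
\Xi=\tau\,Z(Z^TAZ)^{-1}Z^T. \tag{E}
\end{equation}
For $\tau=1$ these are the type-\textsc{s} methods of \cite{XZ}, with the symmetry of $A$ dropped.

(2) Symmetric local solves. Here only the symmetric part of the small matrix is inverted:
\begin{equation}\label{eqn:H}
\Xi=\tau\,Z(Z^THZ)^{-1}Z^T. \tag{H}
\end{equation}
The residual is still computed with $A$. The two types coincide when $l=1$.

For a symmetric positive semidefinite matrix $W$, written $W\geqslant0$, put $\|e\|_W^2=e^TWe$. We say that a scheme \emph{has gap $\gamma\in(0,1]$} if
\begin{equation}\label{eqn:gap}
\E\big[\|e^k\|_W^2\big]\leqslant 3(1+\nu^2)\,\|H^{-\frac12}WH^{-\frac12}\|_F\,(k+1)(1-\gamma)^k\,\|e^0\|_H^2
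\end{equation}
for all $x^0$, all $k\geqslant0$ and all $W\geqslant0$. For $W=H$ the Frobenius norm equals $\sqrt n$. The right-hand side is summable in $k$, so \eqref{eqn:gap} also gives almost sure convergence. Table \ref{tab:gaps} collects gaps proved in Section 3.

\begin{table}[!htbp]
\begin{center}
\caption{\label{tab:gaps} Convergence gaps for an arbitrary spanning distribution}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}\hline
Scheme & Relaxation & Matrices & Gap $\gamma$\\ \hline
\eqref{eqn:E} & $\tau=1$ & $\nu<1$ & $\mu(1-\nu^2)/(1+\nu^2)$\\
\eqref{eqn:E} & $\tau=1/2$ & $\nu\leqslant1$ & $\mu^2/16$\\
\eqref{eqn:H}, or \eqref{eqn:E} with $l=1$ & $\tau=1$ & $\nu<1$ & $\mu(1-\nu^2)$\\
\eqref{eqn:H}, or \eqref{eqn:E} with $l=1$ & $\tau=1/(1+\nu^2)$ & any $\nu$ & $\mu/(1+\nu^2)$\\ \hline
\end{tabular}
\end{center}
\end{table}

Complex systems are included by identifying $\mathbb{C}^n$ with $\R^{2n}$. Conjugate transposes become transposes, $n$ and $l$ double, and $\nu$ and $\mu$ are unchanged.

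\subsection{Gauss-Seidel and Gaussian methods}

Let $Z=e_i$ be a random coordinate vector. Then \eqref{eqn:E} is the randomized Gauss-Seidel or \textsc{sor} method,
\begin{equation}\label{eqn:S1}
x^{k+1}=x^k+\tau\,\frac{b_i-A_{i:}x^k}{A_{ii}}\,e_i . \tag{S1}
\end{equation}
A step reads one row of $A$ and changes one unknown. If $i$ has probability $A_{ii}/\Tr A$, then $\E[P]=H/\Tr A$ and $\mu=\lambda_{\min}(H)/\Tr A$.

The schemes S2, S3 and S4 of \cite{XZ} take for $Z$ a Gaussian vector, a random set of coordinate vectors and a Gaussian matrix. Since $\mu$ involves only $H$, every estimate of $\mu$ from the symmetric theory can be used. For instance, the matrix integrals of \cite{XZ} give $\mu\geqslant\lambda_{\min}(H)/(n\lambda_{\max}(H))$ for S2 and S4.

\subsection{Row and column methods}\label{sec:rowcol}

In this subsection $A\in\R^{m\times n}$ is any matrix of full column rank. If $Y=KZ$ for a fixed matrix $K$, then \eqref{eqn:scheme} is the scheme \eqref{eqn:E} with $\tau=1$ for the matrix $K^TA$. In particular the type-\textsc{c} methods of \cite{XZ}, where $Y=GAZ$, are the scheme \eqref{eqn:E} for $A^TG^TA$.

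The type-\textsc{k} methods have $Z=GA^TY$ with $G$ invertible. Suppose that $\Omega=A^TY$ has full column rank, and put $u^k=G^{-1}e^k$. Then
$$u^{k+1}=\big(I-\Omega(\Omega^TG\Omega)^{-1}\Omega^TG\big)u^k ,$$
which is the error propagation of \eqref{eqn:E} for the matrix $G$.

In \cite{GR,XZ} the weight $G$ is \textsc{spd}. A nonsymmetric $G$ appears when the Kaczmarz method is run with an inexact adjoint $GA^T$ in place of $A^T$. For square $A$, every nonsingular mismatched adjoint in the sense of \cite{LRS} has this form.

\subsection{Related schemes in MG \& DDM}\label{sec:ddm}

Let $\R^n=V_1+\cdots+V_J$, where the $V_j$ are subdomain spaces, coarse spaces, or the spans of single basis functions on the levels of a grid hierarchy. Choose $\mathrm{Range}(Z)$ uniformly among them. Then \eqref{eqn:E} is the randomized multiplicative Schwarz method.

Suppose that every $v$ has a decomposition $v=\sum_jv_j$ with $v_j\in V_j$ and
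\begin{equation}\label{eqn:stable}
\textstyle\sum_j\|v_j\|_H^2\leqslant c_0\|v\|_H^2 .
\end{equation}
Let $P_j$ be the $H$-orthogonal projector onto $V_j$. The standard argument \cite{TW} gives
$$\textstyle \|v\|_H^2=\sum_j(P_jv)^THv_j\leqslant\big(\sum_j\|P_jv\|_H^2\big)^{1/2}c_0^{1/2}\|v\|_H ,$$
and hence
\begin{equation}\label{eqn:lions}
\mu\geqslant 1/(Jc_0).
\end{equation}
For the usual multilevel decompositions of elliptic problems, and for two-level decompositions with generous overlap, $c_0$ is independent of the mesh size \cite{GO,TW}.

\section{Convergence analysis}

We first recall what one-step estimates give. We then derive a convergence criterion that does not require any norm of the error to decrease, and verify it for exact and for symmetric local solves. Each result is stated at the end of its proof.

\subsection{Convergence results using one-step estimates}\label{sec:known}

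For \textsc{spd} matrices and $\tau=1$ one has
$$\E\big[\|e^k\|_A^2\big]\leqslant(1-\mu)^k\|e^0\|_A^2 .$$
See Leventhal and Lewis \cite{LL} for \eqref{eqn:S1}, \cite{GO,HXZ} for subspace corrections, and \cite{GR,XZ} for general sketches. A nonsymmetric system can be symmetrized through the normal equations, as in the Kaczmarz method. The gap is then $\lambda_{\min}(A^TA)/\|A\|_F^2$ \cite{SV}, so the condition number is squared.

Frommer and Szyld \cite{FS} proved convergence of \eqref{eqn:S1} for nonsymmetric matrices with generalized diagonal dominance, using weighted $1$-norms. Lorenz, Rose and Sch\"opfer \cite{LRS} proved mean-square convergence of the Kaczmarz method with a mismatched adjoint under the condition $\E[T^TT]<I$, which has to be checked for each distribution. The deterministic theory of multiplicative Schwarz methods covers M-matrices \cite{BFNS}, and lower-order nonsymmetric terms when the coarse mesh is fine enough \cite{CW}. For deterministic splittings of non-Hermitian positive definite matrices, see \cite{ZB} and its references.

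Another approach is the theory of random coordinate updates for nonexpansive maps \cite{CP,PXYY}. For linear systems it involves the matrix
\begin{equation}\label{eqn:Hhat}
\widehat H:=AH^{-1}A^T=H+N^TH^{-1}N,\qquad H\leqslant\widehat H\leqslant(1+\nu^2)H .
\end{equation}
With uniform coordinates, the expected squared Euclidean error decreases for step lengths below $2/\lambda_{\max}(\widehat H)$, and the resulting gap is
\begin{equation}\label{eqn:coco}
\lambda_{\min}(H)\big/\big(n\,\lambda_{\max}(\widehat H)\big).
\end{equation}
Such steps can be shorter than the Gauss-Seidel step $1/A_{ii}$ by a factor of order $n$.

The energy norm does not give more. For \eqref{eqn:S1} with $\tau=1$ and probabilities $A_{ii}/\Tr A$, direct expansion gives
$$\E\big[\|Te\|_H^2\big]=\|e\|_H^2-\frac{\|He\|^2-\|Ne\|^2}{\Tr A}.$$
A bound on $\nu$ guarantees a decrease here only if $\nu^2<\lambda_{\min}(H)/\lambda_{\max}(H)$. For ill-conditioned problems this is far from the true threshold $\nu<1$.

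\subsection{Convergence analysis using second moments}\label{sec:criterion}

We replace $e^k$, $A$, $Z$ and $\Xi$ by $H^{\frac12}e^k$, $H^{-\frac12}AH^{-\frac12}$, $H^{\frac12}Z$ and $H^{\frac12}\Xi H^{\frac12}$. This preserves the form of the schemes and the values of $\nu$ and $\mu$. So in the derivations of Sections \ref{sec:criterion}--\ref{sec:sym} we assume that
$$H=I,\qquad A=I+N,\qquad\|N\|_2=\nu .$$
The results are stated in the original variables. Now $A$ is normal, its singular values lie in $[1,\sqrt{1+\nu^2}]$, and $P$ is the orthogonal projector onto $\mathrm{Range}(Z)$.

Let $\langle X,X'\rangle=\Tr(X^TX')$ be the Hilbert-Schmidt inner product on $\R^{n\times n}$. It is nonnegative on pairs of positive semidefinite matrices. Define the nonsymmetric bilinear form
$$[X,X']:=\langle X,AX'A^T\rangle .$$
The map $\mathcal N(X)=NXN^T$ is self-adjoint and has norm $\nu^2$. Since $N$ is skew, we have $\langle X,NX\rangle=\langle X,XN^T\rangle=0$. Therefore
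\begin{equation}\label{eqn:coercive}
[X,X]=\langle X,(I+\mathcal N)X\rangle\geqslant(1-\nu^2)\|X\|_F^2\qquad\text{for all }X .
\end{equation}
If $C\geqslant0$, then $\langle C,\mathcal NC\rangle\geqslant0$. Moreover $[C,C]=\langle CA,AC\rangle$, and $\|CA\|_F=\|A^TC\|_F=\|AC\|_F$ by normality. So for every $\nu$,
\begin{equation}\label{eqn:cone}
\|C\|_F^2\leqslant[C,C]\leqslant\|AC\|_F^2\qquad\text{for all }C\geqslant0 .
\end{equation}

Let $T$ be any random matrix with $\E\|T\|_F^2<\infty$. By independence, the second moments $C_k=\E[e^k(e^k)^T]$ of \eqref{eqn:error} satisfy
$$C_{k+1}=\Phi(C_k),\qquad\Phi(C):=\E[TCT^T].$$
This recursion was used for the Kaczmarz method in \cite{AWL}, and the use of its positivity is classical in stochastic stability theory \cite{Damm}. The new step is to test it against the form $[\cdot,\cdot]$. Suppose that for some $\gamma>0$,
\begin{equation}\label{eqn:criterion}
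[C-\Phi(C),C]\geqslant\gamma\,[C,C]\qquad\text{for all }C\geqslant0 .
\end{equation}
Since $[\Phi(C),C]\geqslant0$, we have $\rho:=1-\gamma\geqslant0$. We may assume $\rho>0$, as the case $\rho=0$ follows by taking a limit.

Let $s_0=\limsup_k\|C_k\|_F^{1/k}$, and for complex $s$ with $|s|>s_0$ put
$$C(s)=\sum_{k\geqslant0}s^{-k-1}C_k .$$
Then $sC(s)-\Phi(C(s))=C_0$. For real $s>\max\{s_0,\rho\}$ the matrix $C=C(s)$ is positive semidefinite. Hence \eqref{eqn:cone} and \eqref{eqn:criterion} give
\begin{align*}
(s-\rho)\|C\|_F^2&\leqslant(s-\rho)[C,C]\leqslant[sC-\Phi(C),C]\\
&=[C_0,C]\leqslant(1+\nu^2)\|e^0\|^2\,\|C\|_F ,
\end{align*}
that is,
\begin{equation}\label{eqn:resolvent}
\|C(s)\|_F\leqslant\frac{(1+\nu^2)\|e^0\|^2}{s-\rho}.
\end{equation}

We claim that $s_0\leqslant\rho$. Suppose not. For large $|s|$ we have $C(s)=(sI-\Phi)^{-1}C_0$, so the entries of $C(s)$ are rational functions. One of them must have a pole on the circle of convergence $|s|=s_0$. On the other hand,
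$$\|C(s)\|_F\leqslant\sum_k|s|^{-k-1}\Tr\,C_k=\Tr\,C(|s|),$$
and by \eqref{eqn:resolvent} this is bounded on $|s|>s_0$. This contradiction proves the claim.

Thus \eqref{eqn:resolvent} holds for all $s>\rho$. Since $0\leqslant C_k\leqslant s^{k+1}C(s)$, we have $\|C_k\|_F\leqslant s^{k+1}\|C(s)\|_F$. For $k\geqslant1$ choose $s=\rho(1+1/k)$. Then $s^{k+1}/(s-\rho)=(k+1)(1+1/k)^k\rho^k$, and
$$\|C_k\|_F\leqslant3(1+\nu^2)(k+1)\rho^k\|e^0\|^2 .$$
This also holds for $k=0$. Finally, $\E[\|e^k\|_W^2]=\langle W,C_k\rangle\leqslant\|W\|_F\|C_k\|_F$, which is \eqref{eqn:gap}. We have proved the following criterion.

\begin{lemma}\label{lem:criterion}
If \eqref{eqn:criterion} holds in the variables where $H=I$, then the scheme has gap $\gamma$.
\end{lemma}

{\bf Remark}. Let $e$ and $e'$ be independent vectors with second moment $C$, independent of $T$. Then \eqref{eqn:criterion} says that
$$\E\big[((Te)^TAe')^2\big]\leqslant(1-\gamma)\,\E\big[(e^TAe')^2\big].$$
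Only one of the two copies is updated. The inequality therefore cannot be iterated, which is why we applied it to the generating function.

\subsection{Convergence with exact local solves}

Let $\nu\leqslant1$, and put
$$\sigma:=\frac{1-\nu^2}{1+\nu^2},\qquad\text{so that}\quad 1+\sigma=\frac2{1+\nu^2}.$$
Fix $Z$ and $C\geqslant0$. Let $Q=Z(Z^TAZ)^{-1}Z^TA$ and $S=I-Q$. Then $\|Q\|_2\leqslant\|A\|_2$, as one sees by taking orthonormal columns in $Z$, and
\begin{equation}\label{eqn:galerkin}
PQ=Q,\qquad PAS=0,\qquad PAQ=PA .
\end{equation}
Define
$$F:=QCQ^T\geqslant0,\qquad D:=C-SCS^T=QC+CQ^T-F .$$
For $T=I-\tau Q$ we have $C-TCT^T=\tau D+\tau(1-\tau)F$. Hence
\begin{equation}\label{eqn:split}
[C-TCT^T,C]=\tau d+\tau(1-\tau)f,\qquad d:=[D,C],\quad f:=[F,C].
\end{equation}

The main observation is a Galerkin orthogonality for second moments. If $X=PX_1+X_2P$ for some matrices $X_1$ and $X_2$, then $PAS=0$ gives
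$$[X,SCS^T]=\langle X,(AS)C(AS)^T\rangle=0,$$
and so $[X,C]=[X,D]$. Both $D$ and $F$ have this form. In addition $F=PFP$, and $PACA^TP=PAFA^TP$ by \eqref{eqn:galerkin}. It follows that
\begin{equation}\label{eqn:key}
d=[D,D],\qquad f=[F,D]=[F,F].
\end{equation}
We draw three estimates from \eqref{eqn:key}.

First, $PAC=PAD$ by \eqref{eqn:galerkin}, so \eqref{eqn:coercive} gives
$$d\geqslant(1-\nu^2)\|D\|_F^2\geqslant\sigma\|PAD\|_F^2=\sigma\|PAC\|_F^2 .$$
We take the expectation over $Z$ and use \eqref{eqn:cone}:
\begin{equation}\label{eqn:d}
\E[d]\geqslant\sigma\,\Tr\big(CA^T\E[P]AC\big)\geqslant\sigma\mu\|AC\|_F^2\geqslant\sigma\mu\,[C,C].
\end{equation}

Second, let $R=ACA^T\geqslant0$. By \eqref{eqn:cone} applied to $F$,
$$(1+\nu^2)^2f\geqslant(1+\nu^2)^2\|F\|_F^2\geqslant\|PAFA^TP\|_F^2=\|PRP\|_F^2=\|R^{\frac12}PR^{\frac12}\|_F^2 .$$
By Jensen's inequality the last term has expectation at least $\|R^{\frac12}\E[P]R^{\frac12}\|_F^2\geqslant\mu^2\|R\|_F^2$. Since $\|C\|_F\leqslant\|R\|_F$, we have $[C,C]=\langle C,R\rangle\leqslant\|R\|_F^2$. Thus
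\begin{equation}\label{eqn:f}
\E[f]\geqslant\frac{\mu^2}{(1+\nu^2)^2}\,[C,C].
\end{equation}

Third, over-relaxation requires an upper bound on $f$. Let $\nu<1$, so that $I+\mathcal N$ is positive definite. The map $X\mapsto A^TXA$ commutes with $\mathcal N$ and has norm at most $1+\nu^2$. The Cauchy-Schwarz inequality gives
\begin{align*}
f^2=\langle A^TFA,D\rangle^2
&\leqslant\|(I+\mathcal N)^{-\frac12}(A^TFA)\|_F^2\;\langle D,(I+\mathcal N)D\rangle\\
&\leqslant(1+\nu^2)^2\,\langle F,(I+\mathcal N)^{-1}F\rangle\;d .
\end{align*}
For $|t|\leqslant\nu^2$ we have $(1+t)^{-1}\leqslant(1-t)/(1-\nu^4)$. Since $\langle F,\mathcal NF\rangle\geqslant0$,
$$\langle F,(I+\mathcal N)^{-1}F\rangle\leqslant\frac{\langle F,(I-\mathcal N)F\rangle}{1-\nu^4}\leqslant\frac{\langle F,(I+\mathcal N)F\rangle}{1-\nu^4}=\frac{f}{1-\nu^4}.$$
Therefore
\begin{equation}\label{eqn:fd}
f\leqslant d/\sigma .
\end{equation}

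For $\tau\leqslant1$ we insert \eqref{eqn:d} and \eqref{eqn:f} into the expectation of \eqref{eqn:split}. For $1<\tau<1+\sigma$, the estimate \eqref{eqn:fd} shows that \eqref{eqn:split} is at least $\tau(1+\sigma-\tau)d/\sigma$, and we use \eqref{eqn:d}. In both cases we obtain \eqref{eqn:criterion}, and Lemma \ref{lem:criterion} yields the main theorem.

\begin{theorem}\label{thm:exact}
Let $H$ be \textsc{spd}, $\nu\leqslant1$ and $0<\tau<2/(1+\nu^2)$. For every spanning distribution of $Z$, the scheme \eqref{eqn:E} satisfies \eqref{eqn:gap} with
$$
\gamma=\begin{cases}
\displaystyle\tau\,\frac{1-\nu^2}{1+\nu^2}\,\mu+\frac{\tau(1-\tau)}{(1+\nu^2)^2}\,\mu^2, & \tau\leqslant1,\\[3mm]
\displaystyle\tau\Big(\frac2{1+\nu^2}-\tau\Big)\mu, & \tau\geqslant1 .
\end{cases}
$$
In particular, \eqref{eqn:intro} holds for $\tau=1$ and $\nu<1$.
\end{theorem}

\subsection{Convergence with symmetric local solves}\label{sec:sym}

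Now let $\nu$ be arbitrary, and let $\Xi$ be any random symmetric matrix with $\E\|\Xi\|_F^2<\infty$. For $T=I-\Xi A$ and $C\geqslant0$, expansion gives
$$[C-TCT^T,C]=2\,\Tr\big(CA^T\Xi AC\,A^T\big)-\Tr\big((A^T\Xi AC)^2\big).$$
The matrix $CA^T\Xi AC$ is symmetric, so the last factor $A^T=I-N$ in the first trace can be replaced by $I$. The second trace is at most $\|A^T\Xi AC\|_F^2$. Hence
$$[C-TCT^T,C]\geqslant\Tr\big(CA^T(2\Xi-\Xi AA^T\Xi)AC\big).$$
If $\E[2\Xi-\Xi AA^T\Xi]\geqslant\gamma I$ with $\gamma>0$, the right-hand side has expectation at least $\gamma\|AC\|_F^2\geqslant\gamma[C,C]$, and Lemma \ref{lem:criterion} applies.

For the scheme \eqref{eqn:H} we have $\Xi=\tau P$, and so
$$2\Xi-\Xi AA^T\Xi\geqslant\tau\big(2-\tau(1+\nu^2)\big)P .$$
We return to the original variables, with $\widehat H$ as in \eqref{eqn:Hhat}.

\begin{theorem}\label{thm:sym}
Let $H$ be \textsc{spd}, and let $\Xi$ be a random symmetric matrix with finite second moments. If
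$$\gamma:=\lambda_{\min}\Big(H^{\frac12}\,\E\big[2\Xi-\Xi\widehat H\Xi\big]\,H^{\frac12}\Big)>0,$$
then the scheme \eqref{eqn:scheme} has gap $\gamma$. In particular, for every $\nu$, every $0<\tau<2/(1+\nu^2)$ and every spanning distribution, the scheme \eqref{eqn:H} has gap
\begin{equation}\label{eqn:symgap}
\tau\big(2-\tau(1+\nu^2)\big)\mu .
\end{equation}
The same holds for \eqref{eqn:E} when $l=1$.
\end{theorem}

For $\nu=0$ we recover the classical range $0<\tau<2$ and the gap $\tau(2-\tau)\mu$.

\subsection{Consequences for the particular schemes}

Take $\Xi=e_ie_i^T/\widehat H_{ii}$ with probability $\widehat H_{ii}/\Tr\widehat H$. Then $\E[2\Xi-\Xi\widehat H\Xi]=I/\Tr\widehat H$. Together with \eqref{eqn:symgap}, this extends the rate of Leventhal and Lewis to nonsymmetric matrices.

\begin{corollary}\label{cor:gs}
With probabilities $A_{ii}/\Tr A$ and $\tau=1/(1+\nu^2)$, the scheme \eqref{eqn:S1} has gap $\lambda_{\min}(H)/((1+\nu^2)\Tr A)$. With step lengths $1/\widehat H_{ii}$ and probabilities $\widehat H_{ii}/\Tr\widehat H$, coordinate relaxation has gap $\lambda_{\min}(H)/\Tr\widehat H$.
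\end{corollary}

The second gap replaces $n\lambda_{\max}(\widehat H)$ in \eqref{eqn:coco} by $\Tr\widehat H$, a gain of up to a factor $n$. The first variant is easier to use, since by \eqref{eqn:symgap} any upper bound for $\nu$ can take the place of $\nu$.

Next consider the reductions of Section \ref{sec:rowcol}. The description of $\nu$ by the numerical range shows that $\nu(A^TG^TA)\leqslant\nu(G)$. If $\|G-I\|_2=\delta<1$, the numerical range of $G$ lies in the disc of radius $\delta$ about $1$, so $\nu(G)\leqslant\delta/\sqrt{1-\delta^2}$. Theorem \ref{thm:exact} now gives the following.

\begin{corollary}
Let $A\in\R^{m\times n}$ have full column rank. Let $G$ have positive definite symmetric part and $\nu(G)<1$, which holds if $\|G-I\|_2<1/\sqrt2$. Then the type-\textsc{k} methods converge linearly in mean square whenever $A^TY$ is spanning, and the type-\textsc{c} methods whenever $Z$ is spanning.
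\end{corollary}

Let $A=A_1+\ii A_2$ with $A_1$ and $A_2$ Hermitian positive semidefinite. Such matrices arise, for example, in time-harmonic diffusion and eddy current problems. The scheme \eqref{eqn:E} does not change when the system is multiplied by $1-\ii$, and
$$(1-\ii)A=(A_1+A_2)+\ii(A_2-A_1).$$
If $H=A_1+A_2$ is definite, this matrix has $\nu\leqslant1$. The inequality is strict if both $A_1$ and $A_2$ are definite.

\begin{corollary}
Let $A_1,A_2\geqslant0$ with $A_1+A_2$ positive definite, and let the distribution be spanning. For $A=A_1+\ii A_2$, the scheme \eqref{eqn:E} with $\tau=1/2$ has gap $\mu^2/16$, where $H$, $\nu$ and $\mu$ are those of $(1-\ii)A$. If $A_1$ and $A_2$ are both definite, it also converges with $\tau=1$.
\end{corollary}

Finally we combine both theorems with \eqref{eqn:lions}.

\begin{corollary}\label{cor:schwarz}
Assume the stable decomposition \eqref{eqn:stable} for the symmetric part of $A$. If $\nu<1$, the randomized Schwarz method with exact local solves and $\tau=1$ has gap $(1-\nu^2)/((1+\nu^2)Jc_0)$. For any $\nu$, the method with symmetric local solves and $\tau=1/(1+\nu^2)$ has gap $1/((1+\nu^2)Jc_0)$.
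\end{corollary}

{\bf Remarks}. Consider conforming finite elements for the Dirichlet problem
$$-\mathrm{div}(\mathcal K\nabla u)+w\cdot\nabla u=g$$
on a bounded domain. Let $\mathcal K$ be bounded and uniformly elliptic, but not necessarily symmetric, and let $w$ be bounded and divergence free. The bilinear form is bounded and coercive, so $\nu$ is bounded independently of the mesh. If $c_0$ is also bounded, Corollary \ref{cor:schwarz} gives a mesh-independent convergence factor per $J$ steps. The skew part may be of leading order, and the coarse mesh need not be fine. Mesh-independent rates are classical for Krylov methods with an \textsc{spd} preconditioner \cite{EES}. Here they hold for the multiplicative iteration itself.

For the $L^2$ error the prefactor in \eqref{eqn:gap} is mesh independent as well, in space dimension at most three. Indeed, let $W$ be the mass matrix, and let $\lambda_j$ be the Dirichlet eigenvalues of the symmetric part of the operator. The min-max principle gives $\|H^{-\frac12}WH^{-\frac12}\|_F^2\leqslant\sum_j\lambda_j^{-2}$. The sum is finite because $\lambda_j$ grows at least like $j^{2/3}$.

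\section{Examples}

The examples in this section are analyzed exactly. They show which parts of the results cannot be improved.

\subsection{Sharpness of the thresholds}

Take any $A$ with $n\geqslant2$, in the variables where $H=I$. By the real Schur form of $N$, there is an orthonormal basis $v_1,\dots,v_n$ such that the plane spanned by $v_1$ and $v_2$ is invariant, and $A$ acts on it as
$$\begin{pmatrix}1&\nu\\-\nu&1\end{pmatrix}.$$
Choose $Z$ uniformly among the $v_i$, so that $\mu=1/n$. An error $e$ in the plane stays in it, and $\|Ae\|^2=(1+\nu^2)\|e\|^2$. Averaging $\|e-\tau v_iv_i^TAe\|^2$ over $i$ and iterating, we get
\begin{equation}\label{eqn:attained}
\E\big[\|e^k\|^2\big]=\Big(1-\tau\big(2-\tau(1+\nu^2)\big)\mu\Big)^k\|e^0\|^2 .
\end{equation}
So the gap \eqref{eqn:symgap} is attained, and mean-square convergence fails for $\tau\geqslant2/(1+\nu^2)$.

Let $\tau=1$. In the coordinates of the plane, the step with $v_1$ maps $(\xi,\eta)$ to $\eta(-\nu,1)$, the step with $v_2$ maps it to $\xi(1,\nu)$, and the other steps fix it. Starting from $(-\nu,1)$, each step either fixes the error or multiplies its norm by $\nu$. For $\nu\geqslant1$, therefore, no sample path converges.

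With exact block solves, even strong damping does not help when $\nu>1$. Let $A=\mathrm{diag}(a,\bar a)$ on $\mathbb{C}^2$, where $a=1+\ii\nu$. Let $Z=(1,\pm\varepsilon)^T$ with a uniform random sign and $0<\varepsilon<1$. In real terms $n=4$, $l=2$ and $\mu=\varepsilon^2/(1+\varepsilon^2)$. For the scheme \eqref{eqn:E},
$$\E[T]=I-\tau\,\frac{\mathrm{diag}(a,\varepsilon^2\bar a)}{a+\varepsilon^2\bar a}.$$
This matrix has the eigenvalue $1-\tau\lambda$, where $\lambda=\varepsilon^2/(a/\bar a+\varepsilon^2)$. The real part of $a/\bar a$ is $(1-\nu^2)/(1+\nu^2)$. If $\nu>1$ and $\varepsilon$ is small, then $\mathrm{Re}\,\lambda<0$, and $\E[e^k]$ diverges for every $\tau>0$ and a suitable $e^0$. If $\nu=1$, then
$$|1-\tau\lambda|^2=1-\tau(2-\tau)\frac{\varepsilon^4}{1+\varepsilon^4}.$$
Since $\E[\|e^k\|^2]\geqslant\|\E[e^k]\|^2$, the order $\mu^2$ in Theorem \ref{thm:exact} is correct at $\nu=1$.

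Together with Theorems \ref{thm:exact} and \ref{thm:sym}, these examples give the exact thresholds.

\begin{theorem}\label{thm:iff}
Let $H$ be \textsc{spd}, $n\geqslant2$ and $\tau>0$. Below, convergence means convergence from every $x^0$ and for every spanning distribution.
\begin{enumerate}[(i)]
\item For each $A$, the scheme \eqref{eqn:E} with $\tau=1$ converges if and only if $\nu<1$. This is true both in mean square and almost surely.
\item For each $A$, the scheme \eqref{eqn:H} converges in mean square if and only if $\tau<2/(1+\nu^2)$. The same holds for \eqref{eqn:E} restricted to $l=1$. For each $A$ the gap \eqref{eqn:symgap} is attained by some distribution.
\item The scheme \eqref{eqn:E} converges in mean square for all matrices with a given value of $\nu$ if and only if $\nu\leqslant1$ and $\tau<2/(1+\nu^2)$.
\end{enumerate}
\end{theorem}

\subsection{Divergence in every cyclic order}

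For \textsc{spd} matrices, cyclic \textsc{sor} converges in any ordering when $0<\tau<2$, and randomization affects only the speed. For $\nu>0$ it can decide convergence. Let $\one$ be the vector of ones, and take
\begin{equation}\label{eqn:cyclic}
A=(1-c)I+c\,\one\one^T\in\mathbb{C}^{n\times n},\qquad c=(1+\ii\nu)/2 .
\end{equation}
With real $c$, this family is the standard example of slow cyclic coordinate descent \cite{LW,SY}. Here $H=\frac12(I+\one\one^T)$ and $N=\frac{\ii\nu}2(\one\one^T-I)$, so the parameter $\nu$ agrees with \eqref{eqn:numu}. The diagonal of $A$ is $1$. Hence \eqref{eqn:E} and \eqref{eqn:H} coincide for complex coordinates, and uniform sampling has $\mu=1/(2n)$.

Since $A$ is invariant under permutations, it is enough to study one cyclic order. Let $y_0,\dots,y_{n-1}$ be the entries of $e^0$, and let $y_n,y_{n+1},\dots$ be the successively updated entries. Then
$$y_t=(1-\tau)y_{t-n}-\tau c\,(y_{t-1}+\cdots+y_{t-n+1}).$$
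For $\zeta\neq1$, the sequence $y_t=\zeta^t$ is a solution if
$$\zeta^n=g(\zeta):=\frac{(1-\tau)(\zeta-1)+\tau c\,\zeta}{\zeta-1+\tau c}.$$
In that case $\zeta^n$ is an eigenvalue of the sweep.

We have $g(1)=1$, and $g'(1)=1-1/c$ is not real. So $|g|$ has a nonzero derivative along the unit circle at $1$. Choose $\zeta_*\ne1$ on the circle, near $1$, with $g(\zeta_*)=\exp(w_*)$ and $\mathrm{Re}\,w_*>0$. Let $\eta_n$ be $n$th roots of unity with $\eta_n\to\zeta_*$. The functions
$$\exp(w)-g\big(\eta_n\exp(w/n)\big)$$
converge to $\exp(w)-\exp(w_*)$, uniformly on bounded sets. By Hurwitz's theorem they have zeros $w_n\to w_*$. For large $n$, the number $\zeta=\eta_n\exp(w_n/n)$ differs from $1$, solves $\zeta^n=g(\zeta)$, and has $|\zeta^n|=\exp(\mathrm{Re}\,w_n)>1$.

\begin{theorem}\label{thm:cyclic}
Let $\nu>0$ and $0<\tau<2/(1+\nu^2)$. For all large $n$, cyclic \textsc{sor} for the matrix \eqref{eqn:cyclic} has spectral radius greater than $1$ in every ordering of the unknowns. The same updates, made at independent uniform coordinates, have gap $\tau(2-\tau(1+\nu^2))/(2n)$.
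\end{theorem}

In particular, there is no norm in which all the projectors of this example are nonexpansive.

\subsection{Transient growth}

We finally show that the energy of the error is not uniformly bounded, however small $\nu$ is. The construction combines widely separated probabilities with a Toeplitz matrix whose triangular factors are large. It is modelled on McIntosh's counterexample to the square root problem for sectorial forms \cite{Mc}.

Fix $0<\beta\leqslant1/4$. Suppose that there is a constant $\Gamma$ such that, for $\tau=1$,
\begin{equation}\label{eqn:false}
\E\big[\|e^k\|_H^2\big]\leqslant\Gamma\,\|e^0\|_H^2
\end{equation}
for all $k$ and $e^0$, all matrices with $\nu\leqslant\tan\pi\beta$, and all spanning distributions with $l=1$. We derive a contradiction.

Let $A_0\in\R^{p\times p}$ have the entries
$$(A_0)_{ij}=\frac{\beta}{j-i+\beta}=\frac{\pi\beta}{\sin\pi\beta}\cdot\frac1{2\pi}\int_0^{2\pi}\exp\big(\ii\beta(\pi-\theta)\big)\exp\big(\ii(i-j)\theta\big)\,d\theta .$$
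The symbol has modulus between $1$ and $2$, and its argument lies in $[-\pi\beta,\pi\beta]$. Hence
\begin{equation}\label{eqn:A0}
\nu(A_0)\leqslant\tan\pi\beta,\qquad\|A_0\|_2\leqslant2,\qquad y^TA_0y\geqslant\tfrac12\|y\|^2 .
\end{equation}
Take $A=\mathrm{diag}(A_0,I_q)$ and $Z=(u^T,w^T)^T$ with $u$ and $w$ independent. Here $w$ is a uniform coordinate vector of $\R^q$. The vector $u$ equals $e_i\in\R^p$ with probability $\varepsilon^i$, where $0<\varepsilon<1/2$, and is zero otherwise. This distribution is spanning. Put $B=\E[uu^T]=\mathrm{diag}(\varepsilon,\dots,\varepsilon^p)$.

Let $r\in\R^p$, and let $e^0$ have first block $A_0^{-1}r$ and second block zero. Then $\|e^0\|_H^2\leqslant2\|r\|^2$ by \eqref{eqn:A0}. Define
$$r_0=r,\qquad r_{t+1}=\big(I-\tfrac12A_0u_tu_t^T\big)r_t .$$
Consider the event that $w_0,\dots,w_{k-1}$ are distinct. It is independent of the $u_t$, and its probability tends to $1$ as $q\to\infty$. Note that $Z^TAZ=2$ when $u\neq0$. So on this event the first block of $e^t$ is $A_0^{-1}r_t$ for $t\leqslant k$, and the second block of $e^k$ has squared norm $\frac14\sum_{t<k}(u_t^Tr_t)^2$.

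We have $\E[(u_t^Tr_t)^2]\geqslant\E[r_t]^TB\,\E[r_t]$ and $\E[r_t]=(I-\frac12A_0B)^tr$. Letting $q\to\infty$ and then $k\to\infty$ in \eqref{eqn:false}, we find
$$X_\varepsilon:=\sum_{t\geqslant0}\big(I-\tfrac12BA_0^T\big)^tB\big(I-\tfrac12A_0B\big)^t\leqslant8\Gamma I .$$
This positive semidefinite matrix satisfies
$$BA_0^TX_\varepsilon+X_\varepsilon A_0B=2B+\tfrac12BA_0^TX_\varepsilon A_0B .$$
Let $X$ be a limit point of $X_\varepsilon$ as $\varepsilon\to0$. For $i\geqslant j$, divide the $(i,j)$ entry of the equation by $\varepsilon^j$ and pass to the limit. This gives $(XA_0)_{ij}=0$ for $i>j$ and $(XA_0)_{jj}=1$.

Let $L$ be the unit lower triangular matrix for which $U=LA_0$ is upper triangular, and write $X=L^T\Delta L$. Since $XA_0=L^T\Delta U$ is unit upper triangular, the symmetric matrix $\Delta$ is upper triangular. It is therefore diagonal, with $\Delta_{jj}=1/U_{jj}$. Let $A_j$ be the leading $j\times j$ block of $A_0$, and let $y=A_j^{-1}e_j$. By \eqref{eqn:A0},
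$$1/U_{jj}=e_j^Ty=y^TA_jy\geqslant\tfrac12\|y\|^2\geqslant\tfrac18 .$$
With $\kappa_j=(L\one)_j$ we conclude that
\begin{equation}\label{eqn:kappa}
\frac18\sum_{j=1}^p\kappa_j^2\leqslant\one^TX\one\leqslant8\Gamma p .
\end{equation}

It remains to compute $\kappa_j$. Since $LA_0$ is upper triangular, the rational function $\sum_{i\leqslant j}L_{ji}/(t-i+\beta)$ vanishes at $t=1,\dots,j-1$. It behaves like $\kappa_j/t$ at infinity, so it equals
$$\kappa_j\prod_{i<j}(t-i)\Big/\prod_{i\leqslant j}(t-i+\beta).$$
Its residue at $t=j-\beta$ is $L_{jj}=1$. Hence $\kappa_j=\prod_{i<j}(1-\beta/i)^{-1}$, which tends to infinity with $j$. This contradicts \eqref{eqn:kappa} for large $p$.

\begin{theorem}\label{thm:transient}
For every $\nu_0>0$ and $\Gamma>0$ there are a matrix with $\nu\leqslant\nu_0$, a spanning distribution with $l=1$, an initial guess and a step $k$ such that the scheme \eqref{eqn:E} with $\tau=1$ has
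$$\E\big[\|e^k\|_H^2\big]>\Gamma\,\|e^0\|_H^2 .$$
\end{theorem}

Thus Theorem \ref{thm:exact} cannot be proved by a one-step contraction in any norm that is uniformly equivalent to the energy norm, even one that depends on the distribution.

\section{Conclusion}

Randomized projection methods do not need orthogonal projectors. The Galerkin scheme converges for every spanning distribution exactly when $\nu<1$, and a relaxed scheme converges for every $\nu$. In both cases the gap is that of the symmetric part, up to a factor that depends only on $\nu$. The existing estimates for sampling distributions and for space decompositions therefore carry over to nonsymmetric systems. The corresponding statement for cyclic orders is false for every $\nu>0$.

Some questions remain open. For exact solves with $l>1$ and $\tau=1$, the gap of Theorem \ref{thm:exact} is smaller than the one in \eqref{eqn:attained} by the factor $1+\nu^2<2$, and we have not determined the best constant. Theorem \ref{thm:transient} shows that an unbounded prefactor is needed in the energy norm, but not that $\sqrt n\,(k+1)$ has the right order. Our proofs also use the independence of the steps, so they do not cover sweeps in randomly permuted order.

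\end{document}
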